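# A Quarter-Depth Law for Representational Alignment in Multi-Output Linear Networks at the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Two linear networks with a scalar output, trained on independent noisy datasets, lose their representational alignment when the sample size equals the input dimension $d$. We ask in which layer of a deep network this loss takes place. We study linear networks of least weight norm, with isotropic Gaussian inputs and noise and a number of outputs proportional to $d$, as $d\to\infty$. At the interpolation threshold, the correlation between the squared distances in layer $\ell$ of two depth-$L$ networks has a positive limit if $\ell/L<1/4$ and tends to zero otherwise, at every finite signal-to-noise ratio (SNR). For a square teacher with equal singular values, the positive limit is

$$
\frac{1-\tan^2(\pi\ell/L)}{1-\tan^2\!\big(2(\ell/L)\arctan\sqrt{\mathrm{SNR}}\big)}.
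$$

The threshold is a strict local minimum of this correlation in every hidden layer, and we find the critical exponents. We also find how small a neighborhood must be for the population Information Imbalance and the binned Conditional Copula Entropy to detect alignment. For $1/4<\ell/L<1/2$, the transition occurs at neighborhoods of probability $\exp(-\Theta(d^{\,2-L/(2\ell)}))$.

## 1 Introduction

Independently trained networks often organize their inputs in similar ways, and the agreement depends on the layer. Experiments find that early layers tend to agree across datasets [1], even when the networks memorize random labels [2]. Label noise also affects hidden and output representations differently [3].

Umar and Laio [4] gave a solvable model of how the data control alignment. For two-layer linear networks with one output, they computed the Conditional Copula Entropy (CCE) between independently trained copies and showed that it vanishes at the interpolation threshold. In their ReLU experiments, the threshold instead gives a sharp minimum at a positive, SNR-dependent value. They note that depth does not enter their linear theory.

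This suggests a question about the collapse itself. At the threshold, two deep networks share their inputs, but their predictions are dominated by independent noise. **Where between the input and the output is the alignment lost?**

With one output the question is degenerate, because all hidden layers carry the same one-dimensional geometry. We therefore let the number of outputs grow in proportion to the input dimension, as in denoising or multivariate regression. Our results concern linear networks of least weight norm, isotropic Gaussian data, a teacher of bounded operator norm, and the limit $d\to\infty$. Write $\theta=\ell/L$ for the relative depth. We prove the following.

- **A transition in depth.** At the threshold, the correlation between squared distances has an explicit limit, which is positive exactly when $\theta<1/4$ (Theorem 1). With $o(d)$ outputs it vanishes in every hidden layer (Proposition 1).
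- **The shape of the minimum.** At relative distance $\varepsilon$ from the threshold, the correlation exceeds its threshold value by order $\varepsilon^{\min(|1-4\theta|,1)}$, with logarithmic corrections at $\theta=1/4$ and $\theta=1/2$ (Theorem 2).
- **A transition in resolution.** With exactly $d$ samples, we find for each $\theta$ the neighborhood size at which population rank statistics pass from no alignment to maximal alignment (Theorem 3). For $\theta>1/2$, the aligned side requires asymptotically at least as many outputs as inputs.

## 2 Representational Alignment at Finite Resolution

**Distances and copulas.** A linear representation $x\mapsto Ux$ determines distances through $M=U^\top U$. For independent test inputs $x,x'\sim\gamma:=\mathcal N(0,I_d)$, the vector $\delta=(x-x')/\sqrt2$ also has law $\gamma$. Up to a factor of two, the squared distances in representations $A$ and $B$ are

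$$
D_A=\delta^\top M_A\delta,\qquad D_B=\delta^\top M_B\delta .
$$

The copula variables $c_A,c_B$ are obtained by applying to $D_A,D_B$ their own distribution functions. Each is uniform on $[0,1]$.

**Neighborhoods of probability $\eta$.** Let $\pi_\eta$ be the law of $c_B$ given $c_A\le\eta$, with the representations held fixed. It describes how the closest fraction $\eta$ of pairs in $A$ is ranked in $B$. Fix a number of bins $b\ge2$, and let $p_i$ be the mass that $\pi_\eta$ gives to the $i$-th of $b$ equal bins. The Information Imbalance [5] and the histogram form of the CCE [4, 6] at this resolution are

$$
\Delta_\eta=2\int u\,d\pi_\eta(u),\qquad
\mathrm{CCE}_\eta=\log b+\sum_{i=1}^b p_i\log p_i .
$$

Uniform $\pi_\eta$ gives $(\Delta_\eta,\mathrm{CCE}_\eta)=(1,0)$. Concentration at zero gives $(0,\log b)$.

The analytic CCE of [4] is unbinned and sends $\eta\to0$ at fixed $d$. That limit is infinite for any two injective linear representations. We therefore keep $\eta$ as a parameter.

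**Correlation of distances.** We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The correlation of $D_A$ and $D_B$ is

$$
r_d=\frac{\operatorname{tr}(M_AM_B)}{\|M_A\|_2\|M_B\|_2}.
$$

This is the population linear centered kernel alignment (CKA) [1]. For one-dimensional representations it is the square of the correlation $\rho$ used in [4].

## 3 Linear Teacher-Student Setting with Many Outputs

Each network receives $n$ independent samples

$$
y=S^\top x+\xi,\qquad x\sim\mathcal N(0,I_d),\quad \xi\sim\mathcal N(0,I_K).
$$

The teacher $S\in\mathbb R^{d\times K}$ is deterministic and shared, and the two datasets are independent. Unit noise variance is only a choice of scale, and $\mathrm{SNR}=\|S\|_2^2/K$. Except in Proposition 1, we assume that, as $d\to\infty$:

- $K/d\to\kappa\in(0,\infty)$;
- $\|S\|\le s_0$ for a constant $s_0$;
- the empirical distribution of the $d$ eigenvalues of $(SS^\top)^{1/2}$ converges to a law $\mu$.

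The student is $x\mapsto W_L\cdots W_1x$, with all hidden widths at least $\min(d,K)$. Among the global minimizers of the squared training error, we take one with least $\sum_j\|W_j\|_2^2$. This is the solution selected by vanishing weight decay. We compare the same hidden layer $\ell$ in the two networks, with $\theta=\ell/L\in(0,1)$ fixed.

**Geometry of the trained layers.** Stack the samples as $Y=XS+\Xi$. The minimum-norm least-squares matrix is

$$
F=X^+Y=X^+XS+Z,\qquad Z=X^+\Xi .
$$

A standard balancedness argument (Lemma 1) shows that layer $\ell$ has

$$
M=(FF^\top)^\theta. \tag{1}
$$

For $n\ge d$, the same matrix results from any gradient flow that starts at a balanced initialization and converges to a global minimum, since the flow preserves balancedness [7].

## 4 Results

### 4.1 Alignment at the interpolation threshold

For $t>0$, let $\omega=\omega(t)$ be the unique positive solution of

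$$
\int\frac{\omega^2-t^2}{(t^2+\omega)(1+\omega)+\omega s^2}\,d\mu(s)=\frac{\kappa-1}{1+\omega}. \tag{2}
$$

With $c_\theta=2\sin(\pi\theta)/\pi$, define

$$
g(s,t)=\frac{\omega(1+\omega+s^2)}{(t^2+\omega)(1+\omega)+\omega s^2},
\qquad
m_\theta(s)=c_\theta\int_0^\infty t^{2\theta-1}g(s,t)\,dt .
$$

**Theorem 1 (Quarter-depth law).** *In the setting of Section 3, suppose $n/d\to1$. Then $r_d\to r(\theta)$ in probability, where*

$$
r(\theta)=
\begin{cases}
\dfrac{\int m_\theta^2\,d\mu}{\int m_{2\theta}\,d\mu}>0,&\theta<1/4,\\[10pt]
0,&\theta\ge1/4.
\end{cases}
$$

*If $\kappa=1$ and $\theta<1/4$, then*

$$
r(\theta)=\big(1-\tan^2\pi\theta\big)\,
\frac{\int\big[\operatorname{Re}(1+is)^{2\theta}\big]^2d\mu(s)}
{\int\operatorname{Re}(1+is)^{4\theta}\,d\mu(s)}, \tag{3}
$$

*and this value is nondecreasing when the teacher is scaled up.*

The proof is in Appendix C. At the threshold, the $j$-th largest singular value of $F$ is of order $d/j$, and the leading directions are set by the noise. By (1), direction $j$ contributes about $(d/j)^{4\theta}$ to the variance of a squared distance. When $4\theta<1$, the sum of these contributions is carried by the bulk of the spectrum, which the networks partly share. When $4\theta\ge1$, it is carried by a vanishing fraction of directions, which they do not share.

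If $S$ is $\sqrt{\mathrm{SNR}}$ times an orthogonal matrix, (3) reduces to the formula in the abstract. For $\mathrm{SNR}=5$ and $L=8$, the limit is about $0.91$ in the first hidden layer and $0$ in each of the other six. A hidden layer with positive limiting correlation exists exactly when $L\ge5$. The test error diverges at every depth, because all these networks implement the same map $F^\top$.

Part of the surviving alignment is inherited from the input. For $\kappa=1$ and zero SNR, the limit is still $1-\tan^2\pi\theta$. In general, the numerator in Theorem 1 is the sum of an isotropic term $(\int m_\theta\,d\mu)^2$ and a term $\operatorname{Var}_\mu(m_\theta)$ that reflects the teacher's preferred directions.

The number of outputs must be proportional to $d$ for any of this correlation to survive.

**Proposition 1 (Few outputs).** *If $n=d$, $K=o(d)$ and $\|S\|\le s_0$, then $r_d=O_P(K/d)$ in every hidden layer.*

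### 4.2 Approach to the threshold

**Theorem 2 (Critical exponents).** *In the setting of Section 3, suppose $n/d\to\alpha$, where $\varepsilon=|\alpha-1|$ is positive and sufficiently small. Every subsequence of $r_d$ has a further subsequence that converges in probability to a constant. As $\varepsilon\to0$, uniformly over such limits $r(\theta,\alpha)$,*

$$
r(\theta,\alpha)-r(\theta)\asymp
\begin{cases}
\varepsilon^{1-4\theta},&0<\theta<1/4,\\
1/\log(1/\varepsilon),&\theta=1/4,\\
\varepsilon^{4\theta-1},&1/4<\theta<1/2,\\
\varepsilon\log^2(1/\varepsilon),&\theta=1/2,\\
\varepsilon,&1/2<\theta<1.
\end{cases}
$$

*The implied constants are positive and do not depend on $\alpha$.*

The proof is in Appendix D. Moving away from the threshold cuts off the singular values at order $1/\varepsilon$, and the exponents record how this cutoff changes the first two moments of $M$.

The threshold is thus a strict local minimum in every hidden layer. In the first quarter it is a cusp at a positive height, which depends on the SNR as in (3). This is the pattern that [4] observed with ReLU activations, so the pattern does not require a nonlinearity. We do not claim that the mechanism in those experiments is the same.

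### 4.3 Alignment of small neighborhoods

Vanishing $r_d$ does not settle what happens to very close pairs. Let $\eta=\eta_d\in(0,1)$, put $H=\log(1/\eta)$, and define

$$
H_*=
\begin{cases}
1,&0<\theta<1/4,\\
\log^2d,&\theta=1/4,\\
d^{\,2-1/(2\theta)},&1/4<\theta<1/2,\\
d/(\log d\,\log\log d),&\theta=1/2,\\
d,&1/2<\theta<1.
\end{cases}
$$

**Theorem 3 (Critical resolution).** *In the setting of Section 3, let $n=d$. The following limits hold in probability over the training sets, with weak convergence for $\pi_\eta$.*

1. *If $H/H_*\to0$, then $\pi_\eta$ converges to the uniform law. Hence $\Delta_\eta\to1$ and $\mathrm{CCE}_\eta\to0$.*
2. *Suppose $H/H_*\to\infty$, and assume $\kappa\ge1$ if $\theta>1/2$. Then $\pi_\eta$ converges to the point mass at zero. Hence $\Delta_\eta\to0$ and $\mathrm{CCE}_\eta\to\log b$.*
3. *If $\theta<1/4$ and $\eta$ is fixed, then $\pi_\eta$ converges to the corresponding conditional law of the Gaussian copula with correlation $r(\theta)$. The limit of $\Delta_\eta$ is below one and that of $\mathrm{CCE}_\eta$ is positive.*

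The proof is in Appendix E. Conditioning on a small distance in $A$ shrinks $\delta$, mostly along directions that $A$ amplifies. This lowers the mean distance in $B$. The scale $H_*$ is where that shift overtakes the fluctuations of $D_B$.

At every fixed resolution, the rank statistics therefore obey the quarter-depth law. At finer resolutions the network separates into three parts:

- In the first quarter, any vanishing neighborhood probability gives maximal alignment.
- In the second quarter, the transition occurs at a stretched-exponential probability. For example, $H_*=\sqrt d$ at $\theta=1/3$.
- In the second half, no neighborhood of probability $e^{-o(d)}$ reveals alignment.

The hidden layer of a two-layer network lies exactly on the boundary between the last two parts.

## 5 Conclusion and Discussion

In this model, the collapse of alignment at interpolation has a definite location. The correlation of distances survives strictly before one quarter of the depth, for every admissible teacher and every finite SNR. The location comes from the $1/j$ decay of the interpolator's singular values, together with the equal sharing of amplification among layers.

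The second quarter gives a solvable instance of the distinction between global and local agreement emphasized in [8]. There CKA tends to zero, while sufficiently small neighborhoods are maximally aligned.

**Limitations and Future Directions.** We treat isotropic Gaussian data and solutions of least weight norm, and we do not analyze training dynamics or nonlinear networks. Theorem 3 concerns population copulas rather than ranks in a finite test set. Its first part is proved for a fixed number of bins, and we do not prove that the unbinned entropy vanishes. We leave open the window $H\asymp H_*$ for $\theta\ge1/4$, and the finest resolutions when $\theta>1/2$ and $\kappa<1$.

## A Related Work

### A.1 Representations in deep linear networks

The closest result is the scalar-output formula of [4]. Braun, Grant and Saxe [9] show that small weight norms select task-specific representations among functionally equivalent solutions. Recent layerwise laws describe abstraction [10] and neural collapse [11] within one network. To our knowledge, the transitions in Theorems 1–3 have not been identified before.

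### A.2 Random matrix methods

Resolvent overlaps have been used to study CKA under neuron subsampling [12]. Lemma 4 is a Gaussian case of the projection formula of [13], for which we include a short proof. The simplification at $\kappa=1$ reflects the Cauchy law of a ratio of free circular elements [14] and the simple form of free convolution with that law. Equation (9) describes the classical spectrum of a ratio of Wishart matrices [15].

## B Spectral Estimates

Throughout, $d$ is large and $1/2\le n/d\le2$. Constants may depend on $\theta,\kappa,s_0$. Write $|F|=(FF^\top)^{1/2}$, with eigenvalues $\sigma_1(F)\ge\dots\ge\sigma_d(F)$, and set

$$
\phi_t(x)=\frac{x}{x+t^2},\qquad \Phi_t=\phi_t(FF^\top),\qquad P_t=\mathbf 1\{|F|>t\}.
$$

The function $\phi_t$ is operator monotone and operator concave, and

$$
M=c_\theta\int_0^\infty t^{2\theta-1}\Phi_t\,dt. \tag{4}
$$

We use the following facts about standard Gaussian matrices.

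**(G1)** For $k\le k'$, the singular values of a $k\times k'$ matrix lie in $[\sqrt{k'}-\sqrt k-u,\ \sqrt{k'}+\sqrt k+u]$ with probability at least $1-2e^{-u^2/2}$ [16].

**(G2)** Let $x_1\le\dots\le x_k$ be the singular values of a $k\times k$ matrix. Then $\mathbb P(x_j\le u/\sqrt k)\le(Cu/j)^{j^2}$ for $u>0$ [17], and $\mathbb P(x_j>Cuj/\sqrt k)\le e^{-cuj}$ for $u>1$ [18].

**Lemma 1.** *Equation (1) holds.*

*Proof.* Replacing $W_1$ by $W_1X^+X$ preserves the loss. It lowers the norm unless it leaves $W_1$ unchanged, so the end-to-end map is $F^\top$.

For symmetric $Q$, replacing $(W_j,W_{j+1})$ by $(e^{uQ}W_j,W_{j+1}e^{-uQ})$ also preserves the loss. Stationarity of the norm at $u=0$ gives $W_jW_j^\top=W_{j+1}^\top W_{j+1}$. Induction gives $(W_\ell\cdots W_1)^\top(W_\ell\cdots W_1)=(W_1^\top W_1)^\ell$. Taking $\ell=L$ identifies $(W_1^\top W_1)^L=FF^\top$. ∎

A superscript $0$ will denote the problem with exactly $d$ samples, coupled to the given one by adding or deleting samples.

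**Lemma 2.** *We have $\operatorname{rank}(F-F^0)\le|n-d|$ and $\|\Phi_t-\Phi_t^0\|_1\le2|n-d|$. For deterministic symmetric $Q$,*

$$
\operatorname{Var}\operatorname{tr}(\Phi_tQ)\le8n\|Q\|^2 .
$$

*For $f_1,f_2$ continuous on $[0,\infty]$, the quantity $d^{-1}\operatorname{tr}[f_1(|F_A|)f_2(|F_B|)]$ differs from its mean by $o(1)$ in $L^1$.*

*Proof.* Adding a sample $(x,y)$ changes $F$ by $v(y-F^\top x)^\top$. With $X$ the old design matrix, $v=(X^\top X+xx^\top)^{-1}x$ if $X$ has at least $d$ rows. Otherwise $v=x_\perp/|x_\perp|^2$, where $x_\perp=(I-X^+X)x$.

Hence $FF^\top$ and $\Phi_t$ change by matrices of rank at most two. Since $0\preceq\Phi_t\preceq I$, the change in $\Phi_t$ has trace norm at most two. The Efron–Stein inequality gives the variance bound, and likewise $\operatorname{Var}\operatorname{tr}(\Phi_t^A\Phi_u^B)\le16n$. The last claim follows because constants and the functions $x\mapsto\phi_t(x^2)$ span a dense subspace of $C[0,\infty]$. ∎

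**Lemma 3.**

*(a) Both $\mathbb E\Phi_t$ and $\mathbb EP_t$ are at most $C\min(1,1/t)I$. Consequently, for $p>0$,*

$$
\mathbb E\min(|F|,T)^p\preceq C_p\Big(\int_0^Tu^{p-1}\min(1,1/u)\,du\Big)I. \tag{5}
$$

*(b) Let $n=d$. For every $\zeta>0$ there is $R$ such that, with probability at least $1-\zeta$,*

$$
\sigma_j(F)\le Rd/j\quad(j\le d),\qquad \sigma_j(F)\ge d/(Rj)\quad(j\le d/R).
$$

*(c) If $n=d$, then $\mathbb E\Phi_t\succeq(c/t)I$ for $1\le t\le d$.*

*Proof.* (a) Let $x_1\le\dots\le x_k$ be the nonzero singular values of $X$, where $k=\min(n,d)$. They dominate those of a $k\times k$ submatrix. Summing the first bound in (G2) over $j$ gives $\mathbb E\#\{j:x_j\le x\}\le C\sqrt d\,x$. Jensen's inequality in $\Xi$, followed by integration by parts, yields

$$
\mathbb E\operatorname{tr}\phi_t(ZZ^\top)
\le\mathbb E\sum_j\frac K{K+t^2x_j^2}
\le C\sqrt d\int_0^\infty\frac{K\,dx}{K+t^2x^2}\le\frac{Cd}t .
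$$

By rotation invariance, $\mathbb E\phi_t(ZZ^\top)$ is a multiple of the identity.

Since $\|F-Z\|\le s_0$, we have $FF^\top\preceq2ZZ^\top+2s_0^2I$. Operator monotonicity gives

$$
\phi_t(FF^\top)\preceq2\phi_t(ZZ^\top)+2s_0^2t^{-2}I, \tag{6}
$$

and the same inequality holds with $F$ and $Z$ exchanged. This bounds $\mathbb E\Phi_t$. The other claims follow from $P_t\preceq2\Phi_t$ and $\min(|F|,T)^p=\int_0^Tpu^{p-1}P_u\,du$.

(b) A union bound in (G2) shows that $x_j\asymp j/\sqrt d$ simultaneously for all $j$, with probability at least $1-\zeta/2$ and constants depending on $\zeta$. The upper bound follows from $\sigma_j(Z)\le\|\Xi\|/x_j$.

For the lower bound, project $\Xi$ onto the left singular vectors of $X$ belonging to $x_1,\dots,x_j$. The result is a standard Gaussian $j\times K$ matrix. By (G1) and interlacing, its smallest singular value is at least $\sqrt K/2$ for all $j\le\min(d,K/16)$, with probability tending to one. Thus $\sigma_j(Z)\ge\sqrt K/(2x_j)$ for these $j$. Now use $|\sigma_j(F)-\sigma_j(Z)|\le s_0$ and enlarge $R$.

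(c) Apply (b) with $S=0$ and $\zeta=1/2$. For $R\le t\le d$, at least $\lfloor d/t\rfloor$ singular values of $Z$ are then at least $t/R$. Hence $\mathbb E\phi_t(ZZ^\top)\succeq(c/t)I$. The exchanged form of (6) proves the claim for $t$ above a constant, and monotonicity in $t$ covers the rest. ∎

**Lemma 4.** *Let $G$ be $k\times k'$ with independent $\mathcal N(0,\Sigma)$ rows. Suppose $cI\preceq\Sigma\preceq CI$ and $k'/k$ tends to a limit in $(1,\infty)$ as $k\to\infty$. Let $\Pi=G^\top(GG^\top)^{-1}G$, and define $\omega>0$ by $\operatorname{tr}\Sigma(\Sigma+\omega)^{-1}=k$. Then*

$$
\|\mathbb E\Pi-\Sigma(\Sigma+\omega)^{-1}\|\to0 .
$$

*Proof.* Diagonalize $\Sigma$, so that column $i$ of $G$ is $\sqrt{\Sigma_{ii}}\,z_i$ with $z_i$ standard Gaussian. Sign changes of columns show that $\mathbb E\Pi$ is diagonal. With $G_i$ denoting $G$ without column $i$,

$$
\Pi_{ii}=\frac{\Sigma_{ii}q_i}{1+\Sigma_{ii}q_i},\qquad q_i=z_i^\top(G_iG_i^\top)^{-1}z_i .
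$$

By (G1), all the matrices $G_iG_i^\top$ have spectrum in $[c'k,C'k]$ with probability tending to one. On this event, the conditional variance of $q_i$ given $G_i$ is $O(1/k)$. Its conditional mean differs by $O(1/k)$ from $\tau=\operatorname{tr}(GG^\top)^{-1}\asymp1$. Hence $q_i-\tau\to0$ in probability, uniformly in $i$.

Summing the diagonal entries gives

$$
k=\sum_i\frac{\Sigma_{ii}\tau}{1+\Sigma_{ii}\tau}+o_P(k).
$$

The sum has derivative of order $k$ in $\tau$, so $\tau-1/\omega\to0$ in probability. Bounded convergence completes the proof. ∎

## C Alignment at the Threshold

### C.1 Proof of Theorem 1

**The resolvent.** First let $n=d$ and fix $t>0$. The matrix $G=[tX,Y]=X[tI,F]$ has independent Gaussian rows with covariance

$$
\Sigma=\begin{pmatrix}t^2I&tS\\tS^\top&S^\top S+I\end{pmatrix}.
$$

The upper-left block of its row-space projection is $t^2(t^2+FF^\top)^{-1}=I-\Phi_t$.

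In the singular bases of $S$, the matrix $\Sigma$ splits into blocks $\begin{pmatrix}t^2&ts\\ts&s^2+1\end{pmatrix}$, of determinant $t^2$, and scalar blocks equal to $t^2$ or $1$. So Lemma 4 applies. On a two-dimensional block, $\omega(\Sigma+\omega)^{-1}$ has upper-left entry $g(s,t)$ and trace

$$
1+\frac{\omega^2-t^2}{(t^2+\omega)(1+\omega)+\omega s^2}.
$$

Sum this expression over the $d$ eigenvalues $s$ of $(SS^\top)^{1/2}$ and add $(K-d)\omega/(1+\omega)$. The result is $\operatorname{tr}\omega(\Sigma+\omega)^{-1}$, which Lemma 4 sets equal to $K$. In the limit this is (2).

The normalized trace converges to a function of $\omega$ that increases strictly from $0$ to $1+\kappa$. Thus (2) has a unique root, and the finite-dimensional roots converge to it. We obtain

$$
\big\|\mathbb E\Phi_t-g\big((SS^\top)^{1/2},t\big)\big\|\to0 .
$$

By Lemma 2, whenever $n/d\to1$,

$$
\frac1d\operatorname{tr}\Phi_t\to\int g(s,t)\,d\mu,\qquad
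\frac1d\operatorname{tr}(\Phi_t^A\Phi_u^B)\to\int g(s,t)g(s,u)\,d\mu
\quad\text{in }L^1. \tag{7}
$$

**The case $\theta<1/4$.** By independence and Lemma 3(a), the expectations of the two traces in (7) are at most $C\min(1,1/t)$ and $C\min(1,1/t)\min(1,1/u)$. These bounds are integrable against $t^{4\theta-1}$ and $(tu)^{2\theta-1}$, respectively. Apply (4) with exponents $2\theta$ and $\theta$. Dominated convergence gives, in $L^1$,

$$
\frac1d\operatorname{tr}M^2\to\int m_{2\theta}\,d\mu,\qquad
\frac1d\operatorname{tr}(M_AM_B)\to\int m_\theta^2\,d\mu .
$$

Both limits are finite, and they are positive because $g>0$.

**The case $\theta\ge1/4$.** For every fixed $T>1$, Lemmas 2 and 3(c) give

$$
\frac{\|M\|_2^2}d\ge\frac{\operatorname{tr}|F|}d-1
\ge\frac2\pi\int_1^T\frac{\operatorname{tr}\Phi_t}d\,dt-1
\ge c\log T-1-o_P(1).
$$

Hence $\|M\|_2^2/d\to\infty$ in probability. Put $\widehat M=M/\|M\|_2$, so that $\mathbb Er_d=\|\mathbb E\widehat M\|_2^2$. For fixed $T$,

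$$
\|\widehat M(I-P_T)\|_2^2\le\min\big(1,\ dT^{4\theta}/\|M\|_2^2\big),
$$

which tends to zero in mean. For every symmetric $Q$ with $\|Q\|_2=1$,

$$
\mathbb E\operatorname{tr}(\widehat MP_TQ)\le\mathbb E\|P_TQ\|_2
\le\big(\operatorname{tr}Q^2\,\mathbb EP_T\big)^{1/2}\le CT^{-1/2}.
$$

Thus $\limsup\mathbb Er_d\le C/T$. Since $r_d\ge0$, letting $T\to\infty$ proves the claim.

**The closed form.** If $\kappa=1$, the solution of (2) is $\omega=t$. With $z=1+is$, this gives $g(s,t)=\operatorname{Re}[z/(z+t)]$. For $0<p<1$ we have $\int_0^\infty t^{p-1}z/(z+t)\,dt=\pi z^p/\sin\pi p$. Therefore

$$
m_\theta(s)=\frac{\operatorname{Re}z^{2\theta}}{\cos\pi\theta}\qquad(\theta<1/2).
$$

Equation (3) follows from $\cos(2\pi\theta)/\cos^2(\pi\theta)=1-\tan^2\pi\theta$.

**Monotonicity.** Replace $s$ by $\beta s$, and put $p=4\theta<1$ and $\varphi=\arctan(\beta s)$. The quotient in (3) is the mean of

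$$
f=\big[1-\tan^2(p\varphi/2)\big]^{-1}
$$

under $\mu$ reweighted by $w=\operatorname{Re}(1+i\beta s)^p$. Both $f$ and

$$
\frac{\partial\log w}{\partial\log\beta}
=p\left(1-\frac{\cos\varphi}{\cos p\varphi}\cos\big((1-p)\varphi\big)\right)
$$

are increasing in $\varphi$. The derivative of the mean with respect to $\log\beta$ is the mean of $\partial f/\partial\log\beta$ plus the covariance of these two increasing functions. Both terms are nonnegative. ∎

### C.2 Proof of Proposition 1

The row space of $[X,\Xi]$, which is also that of $[I,Z]$, is uniformly distributed. So is its orthogonal complement, the row space of $[-Z^\top,I]$. Hence $Z^\top$ has the law of $X'^{-1}\Xi'$, where $X'$ and $\Xi'$ are independent standard Gaussian matrices of sizes $K\times K$ and $K\times d$. By (G1), $1/\sigma_K(Z)=O_P(\sqrt{K/d})$.

Since $\|F-Z\|\le s_0$, the column space of $F$ is within angle $O_P(\sqrt{K/d})$ of that of $Z$. The column spaces of $Z_A$ and $Z_B$ are independent uniform $K$-dimensional subspaces, so the product of their projections has norm $O_P(\sqrt{K/d})$. The same therefore holds for the projections $Q_A,Q_B$ onto the ranges of $M_A,M_B$. Finally,

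$$
\operatorname{tr}(M_AM_B)=\operatorname{tr}(M_AQ_AQ_BM_BQ_BQ_A)\le\|Q_AQ_B\|^2\|M_A\|_2\|M_B\|_2 .
$$

∎

## D Proof of Theorem 2

**The case $\theta\ge1/4$.** By (G1), $\|F\|\le T:=C/\varepsilon$ with probability tending to one. On this event $M$ equals $M'=\min(|F|,T)^{2\theta}$. Set

$$
N_d=d^{-1}\operatorname{tr}(\mathbb EM')^2,\qquad
V_d=d^{-1}\mathbb E\operatorname{tr}M'^2,\qquad
I_p=\int_0^1(x+\varepsilon)^{-p}dx .
$$

Equation (5) gives $N_d\le CI_{2\theta}^2$ and $V_d\le CI_{4\theta}$.

For the reverse bounds, Lemma 2 gives $\sigma_j(F)\ge\sigma_{j+|n-d|}(F^0)$. Lemma 3(b), with $\zeta=1/2$, then gives

$$
d^{-1}\mathbb E\operatorname{tr}\min(|F|,T)^p\ge c_pI_p
$$

for small $\varepsilon$ and large $d$. Since $N_d\ge(d^{-1}\mathbb E\operatorname{tr}M')^2$, we have $N_d\asymp I_{2\theta}^2$ and $V_d\asymp I_{4\theta}$.

By Lemma 2, $r_d-N_d/V_d\to0$ in probability. This proves the statement about subsequences and shows that $r(\theta,\alpha)\asymp I_{2\theta}^2/I_{4\theta}$. Now $I_p$ is of order $1$, $\log(1/\varepsilon)$ or $\varepsilon^{1-p}$ according as $p<1$, $p=1$ or $p>1$. This gives the last four cases.

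**The case $\theta<1/4$.** Define $N_d,V_d$ with $M$ in place of $M'$. Lemma 2 and the dominated convergence argument of Appendix C again give $r_d-N_d/V_d\to0$ in probability. By Lemmas 2 and 3(a),

$$
d^{-1}\|\mathbb E\Phi_t-\mathbb E\Phi_t^0\|_1\le C\min(\varepsilon,1/t). \tag{8}
$$

Since $\|\mathbb EM\|$ and $\|\mathbb EM^0\|$ are bounded, (4) gives $|N_d-N_d^0|\le C\varepsilon^{1-2\theta}$.

It remains to compare the denominators. Put $h_d(t)=d^{-1}\mathbb E\operatorname{tr}\Phi_t$. Whenever $x,y\ge0$ and $|x-y|\le s_0$,

$$
|\phi_t(x^2)-\phi_t(y^2)|\le2s_0\big(\min(y,t)+s_0\big)/t^2 .
$$

By Weyl's inequality and (5), replacing $F$ by $Z$ therefore changes $h_d(t)$ by at most $C\log(2+t)/t^2$.

Let $k=\min(n,d)$ and $k'=\max(n,d)$. In law,

$$
\operatorname{tr}\phi_t(ZZ^\top)=\operatorname{tr}\widetilde\Xi^\top\big(\widetilde\Xi\widetilde\Xi^\top+t^2\widetilde X\widetilde X^\top\big)^{-1}\widetilde\Xi,
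$$

where $\widetilde X$ and $\widetilde\Xi$ are independent standard Gaussian matrices of sizes $k\times k'$ and $k\times K$. For $n\le d$, take $(\widetilde X,\widetilde\Xi)=(X,\Xi)$. For $n>d$, take $(X^\top,(X^\top X)^{-1/2}X^\top\Xi)$.

Apply Lemma 4 to $[t\widetilde X,\widetilde\Xi]$. The expected trace is $K/(1+\omega)+o(d)$, where $k't^2/(t^2+\omega)+K/(1+\omega)=k$. Eliminating $\omega$, its normalized limit $h$ satisfies

$$
t^2h(h+\varepsilon)=(\kappa-h)(a-h),\qquad a=\min(\alpha,1),\quad 0<h<\min(\kappa,a). \tag{9}
$$

The same equation, with $\varepsilon=0$ and $a=1$, applies to the problem with $d$ samples.

Set $t=u/\varepsilon$, and let first $d\to\infty$ and then $\varepsilon\to0$. The error from replacing $F$ by $Z$ is $o(\varepsilon)$, so (9) gives

$$
\frac{h_d^0(u/\varepsilon)-h_d(u/\varepsilon)}{\varepsilon}\longrightarrow
\Psi(u):=\frac{\sqrt\kappa}u-\frac{\sqrt{1+4\kappa/u^2}-1}2>0 .
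$$

By (8), the left side is bounded in absolute value by $C\min(1,1/u)$. Dominated convergence in (4), in the same order of limits, yields

$$
\varepsilon^{4\theta-1}(V_d^0-V_d)\longrightarrow c_{2\theta}\int_0^\infty u^{4\theta-1}\Psi(u)\,du\in(0,\infty).
$$

The denominator thus decreases by order $\varepsilon^{1-4\theta}$, while the numerator changes by only $O(\varepsilon^{1-2\theta})$. Both $N_d^0$ and $V_d^0$ have positive limits, which proves the first case. ∎

## E Proof of Theorem 3

### E.1 Conditioning on a small distance

Let $\nu$ be $\gamma$ conditioned on $D_A\le q$, where $\gamma(D_A\le q)=\eta=e^{-H}$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $M_A$. In its eigenbasis, sign symmetry shows that $\nu$ is centered, with covariance $\Gamma=\operatorname{diag}(1-e_j)$.

Put $J(x)=\log(1+x)-x/(1+x)$. This function is increasing, and $J(x)\le\min(x^2,\log(1+x))$.

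**Lemma 5.** *There are $\tau_-,\tau_+>0$ such that*

$$
\frac{2\tau_-\lambda_j}{1+2\tau_-\lambda_j}\le e_j\le2\min(\tau_+\lambda_j,1),
$$

$$
H\le2+\sum_jJ(4\tau_-\lambda_j),\qquad
\sum_j\min(\tau_+\lambda_j,1)^2\le9(H+1).
$$

*Proof.* Prékopa's theorem states that marginals of log-concave functions are log-concave [19]. Applied to the convex set $\{(\delta,y):D_A\le y\}$, it shows that $\psi(y)=\log\gamma(D_A\le y)$ is concave. Define $\tau_-=\psi'(q)$, and define $\tau_+$ by $\psi(q-1/\tau_+)=\psi(q)-1$.

Size-biasing a $\chi_1^2$ variable gives a $\chi_3^2$ variable. Hence, with $\chi\sim\chi_2^2$ and $\psi=-\infty$ on $(-\infty,0]$,

$$
1-e_j=\mathbb E\exp\big(\psi(q-\lambda_j\chi)-\psi(q)\big).
$$

For $y\ge0$, concavity gives $\psi(q-y)-\psi(q)\le-\tau_-y$ and $1-e^{\psi(q-y)-\psi(q)}\le\min(\tau_+y,1)$. These prove the bounds on $e_j$.

A Gaussian maximizes entropy for a given covariance, so

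$$
H=\mathrm{KL}(\nu\|\gamma)\ge\frac12\sum_j\big[-e_j-\log(1-e_j)\big]\ge\frac14\sum_je_j^2 .
$$

Apply this inequality and the lower bound on $e_j$ at the level $q-1/\tau_+$. At that level the relative entropy is $H+1$ and $\psi'\ge\tau_+$. Since $2x/(1+2x)\ge\frac23\min(x,1)$, we obtain the last inequality of the lemma.

Finally, let $\widetilde\nu$ be the Gaussian law proportional to $e^{-2\tau_-D_A}\gamma$. Integration by parts and $\psi(q+y)\le-H+\tau_-y$ give

$$
\int_{D_A>q}e^{-2\tau_-D_A}d\gamma
\le\eta e^{-2\tau_-q}\int_0^\infty2\tau_-e^{-2\tau_-y}(e^{\tau_-y}-1)\,dy
=\eta e^{-2\tau_-q}.
$$

The corresponding integral over $\{D_A\le q\}$ is at least $\eta e^{-2\tau_-q}$. Thus $\widetilde\nu(D_A\le q)\ge1/2$. Data processing for this event gives

$$
\frac12\sum_jJ(4\tau_-\lambda_j)=\mathrm{KL}(\widetilde\nu\|\gamma)\ge\frac H2-\log2 ,
$$

which is the remaining inequality. ∎

We also use three published inequalities.

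- The Brascamp–Lieb inequality [19] states that $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ for $\gamma$ conditioned on a convex set. Since $\Gamma\preceq I$, it gives $\operatorname{Var}(\delta^\top Q\delta)\le4\|Q\|_2^2$ for symmetric $Q$, under both $\nu$ and $\gamma$.
- Talagrand's inequality [20] gives a coupling of $v\sim\gamma$ and $\delta\sim\nu$ with $\mathbb E|v-\delta|^2\le2H$. We choose it as a function of network $A$ alone.
- The Carbery–Wright inequality for quadratic polynomials [21] gives $\sup_y\gamma(|D_B-y|\le w\|M_B\|_2)\le C\sqrt w$.

### E.2 The scales

Work on the event of Lemma 3(b) for both networks. Constants may now depend on its failure probability $\zeta$, which is sent to zero at the end. Expectations over network $B$ are always unconditional. Define:

| | $\theta<\frac14$ | $\theta=\frac14$ | $\frac14<\theta<\frac12$ | $\theta=\frac12$ | $\theta>\frac12$ |
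|---|---|---|---|---|---|
| $s_d$ | $\sqrt d$ | $\sqrt{d\log d}$ | $d^{2\theta}$ | $d$ | $d^{2\theta}$ |
| $\beta_d$ | $1$ | $1$ | $1$ | $\log d$ | $d^{2\theta-1}$ |
| $u_d$ | $d^{-1/2}$ | $\sqrt{(\log d)/d}$ | $d^{2\theta-1}$ | $(\log d\log\log d)^{-1}$ | $1$ |

We have $\lambda_j\le C(d/j)^{2\theta}$ for all $j$, with a matching lower bound for $j\le cd$. The same holds for $M_B$, so $\|M_B\|_2\asymp s_d$.

Fix $\rho>0$ and put $u=\rho u_d$. For large $d$, splitting the sums at $j=du^{1/(2\theta)}$ gives

$$
\sum_j\min(u\lambda_j,1)^2\ge c_\rho H_*,\qquad \sum_jJ(4u\lambda_j)\le C_\rho H_* .
$$

Indeed, both sums have order $du^2$ for $\theta<1/4$, order $du^2\log(1/u)$ for $\theta=1/4$, and order $du^{1/(2\theta)}$ for $\theta>1/4$, with constants depending on $\rho$. Lemma 5 therefore implies

$$
\frac H{H_*}\to0\ \Longrightarrow\ \frac{\tau_+}{u_d}\to0\quad(\theta\ge1/4),
\qquad
\frac H{H_*}\to\infty\ \Longrightarrow\ \frac{\tau_-}{u_d}\to\infty . \tag{10}
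$$

Next, $\sum_j\min(u\lambda_j,1)$ has order $du$ for $\theta<1/2$ and order $du\log(1/u)$ for $\theta=1/2$. For $\theta>1/2$ it is at most $Cdu^{1/(2\theta)}$. These constants do not depend on $\rho$. After multiplication by $\beta_d/s_d$, the three expressions are of order $\rho$, $\rho$ and $\rho^{1/(2\theta)}$. Combining this with (10) and Lemma 5 gives

$$
\frac{\beta_d\operatorname{tr}(I-\Gamma)}{s_d}\longrightarrow
\begin{cases}
0,&H/H_*\to0,\quad\theta\ge1/4,\\
\infty,&H/H_*\to\infty,\quad\theta\le1/2.
\end{cases} \tag{11}
$$

### E.3 Coarse neighborhoods: part 1

If $\theta<1/4$, then $\eta\to1$, so $\nu$ and $\gamma$ are close in total variation and the claim follows.

Let $\theta\ge1/4$. Take $T=\log^2d$ if $\theta=1/4$, and $T=d/k$ with $k$ a large constant otherwise. Split $M_B$ into $M_{\rm lo}=M_B(I-P_T^B)$ and $M_{\rm hi}=M_BP_T^B$. We compare each quadratic form at the coupled vectors $v$ and $\delta$.

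**The low part.** Equation (5) gives $\|\mathbb EM_{\rm lo}\|\le C\beta_d$ and

$$
\mathbb E\|M_{\rm lo}\|_2^2\le
\begin{cases}
Cd\log\log d,&\theta=1/4,\\
Ck^{1-4\theta}s_d^2,&\theta>1/4.
\end{cases}
$$

Given the networks, $v^\top M_{\rm lo}v-\delta^\top M_{\rm lo}\delta$ has mean $\operatorname{tr}M_{\rm lo}(I-\Gamma)\ge0$ and variance at most $16\|M_{\rm lo}\|_2^2$. Averaged over $B$, the mean is at most $C\beta_d\operatorname{tr}(I-\Gamma)$, which is $o(s_d)$ by (11). The difference divided by $s_d$ therefore tends to zero in probability, as $d\to\infty$ and then $k\to\infty$.

**The high part.** Let $Q\succeq0$ be any integrable matrix depending only on $B$. Independence and the Cauchy–Schwarz inequality give, conditionally on $A$,

$$
\mathbb E|v^\top Qv-\delta^\top Q\delta|
\le\|\mathbb EQ\|\big(\mathbb E|v-\delta|^2\,\mathbb E|v+\delta|^2\big)^{1/2}
\le C\|\mathbb EQ\|\sqrt{dH}.
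$$

For $\theta=1/4$, take $Q=M_{\rm hi}$. Lemma 3(a) gives $\|\mathbb EQ\|\le CT^{-1/2}=C/\log d$, so the bound is $o(\sqrt d)$.

For $\theta>1/4$, take $Q=M_{\rm hi}\mathbf 1\{|F_B|\le Rd\}$, which equals $M_{\rm hi}$ on our event. Since $Q\preceq(Rd)^{2\theta}P_T^B$, we have $\|\mathbb EQ\|\le Ckd^{2\theta-1}$. The bound is then $Cks_d\sqrt{H/d}=o(s_d)$.

Together these estimates show that $(D_B(v)-D_B(\delta))/\|M_B\|_2\to0$ in probability. By the Carbery–Wright inequality, the Kolmogorov distance between the laws of $D_B$ under $\gamma$ and under $\nu$ tends to zero in probability. That distance equals the Kolmogorov distance between $\pi_\eta$ and the uniform law.

### E.4 Fine neighborhoods: part 2

**The case $\theta\le1/2$.** Put $T=2$ if $\theta<1/2$, and $T=d^{1/4}$ if $\theta=1/2$. By (4),

$$
\operatorname{tr}M_B(I-\Gamma)\ge c_\theta\int_1^Tt^{2\theta-1}\operatorname{tr}\big[\Phi_t^B(I-\Gamma)\big]dt .
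$$

Given $A$, Lemma 3(c) bounds the mean of the right side below by $c\beta_d\operatorname{tr}(I-\Gamma)$. Lemma 2 bounds its standard deviation by $C\sqrt d\,T^{2\theta}=O(s_d)$. Hence (11) gives $\operatorname{tr}M_B(I-\Gamma)/s_d\to\infty$ in probability.

This trace is the mean of $D_B$ under $\gamma$ minus its mean under $\nu$. Both variances are $O(s_d^2)$. Chebyshev's inequality, applied under each law, shows that $c_B\to0$ under $\nu$.

**The case $\theta>1/2$ and $\kappa\ge1$.** Equation (2) forces $\omega\ge t$, so

$$
g(s,t)\ge\frac{\omega}{t^2+\omega}\ge\frac1{1+t}.
$$

By (7), the fraction of eigenvalues of $|F_A|$ that are at most $t$ is therefore at most $2t+o_P(1)$. Lemma 5 gives

$$
\frac{\operatorname{tr}\Gamma}d\le2t+\frac1{1+2\tau_-t^{2\theta}}+o_P(1).
$$

Since $\tau_-\to\infty$ by (10) and $t$ is arbitrary, $\operatorname{tr}\Gamma=o_P(d)$.

On our event $M_B=\min(|F_B|,Rd)^{2\theta}$, and by (5) the latter matrix has expectation at most $Cd^{2\theta-1}I$. Hence $\mathbb E_\nu D_B=\operatorname{tr}(M_B\Gamma)=o_P(d^{2\theta})$. Under $\gamma$, the variable $D_B$ is at least $\|M_B\|\ge cd^{2\theta}$ times a $\chi_1^2$ variable. Again $c_B\to0$ under $\nu$.

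### E.5 Fixed neighborhoods: part 3

For $\theta<1/4$, Lemma 3(b) gives $\|M\|/\|M\|_2=O_P(d^{2\theta-1/2})=o_P(1)$. Every fixed linear combination of the standardized variables $D_A,D_B$ is therefore a centered Gaussian quadratic form whose operator norm tends to zero. After diagonalization, the Lindeberg theorem applies.

By Theorem 1, the pair converges to a standard Gaussian pair with correlation $r(\theta)>0$. Conditioning on the fixed quantile $\eta$ gives the stated limit of $\pi_\eta$. For positive correlation, its distribution function lies strictly above the uniform one on $(0,1)$. The strict inequalities for $\Delta_\eta$ and $\mathrm{CCE}_\eta$ follow. ∎
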